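\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\XX}{\mathbb{X}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bmm}{\boldsymbol{m}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{corollary}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\title[Pitman--Yor posteriors with general base measure]{Posterior clustering and prediction for Pitman--Yor sequences with general base measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the posterior of a Pitman--Yor process with discount $\sigma\in(0,1)$ and an arbitrary base measure $H$, which may have atoms. For every sample, the root of one scalar equation gives the order of the number $M_n$ of latent clusters. We also bound the distance between the predictive distribution and a likelihood estimator penalized by the R\'enyi divergence $D$ of order $1/(1-\sigma)$. If the data are i.i.d.\ from a discrete law $P_0$ with infinitely many atoms and show $K_n$ distinct values, then $M_n/(n^\sigma K_n^{1-\sigma})\to\sigma^{-\sigma}e^{-\sigma D(H\|P_0)}$ in posterior probability. When this divergence is finite, the predictive distribution reassigns the discounted mass according to a R\'enyi tilt of $H$. For arbitrary $P_0$ we find the limit of the posterior: if $H$ has an atom, consistency holds exactly when $P_0$ is discrete. Finally, we give a necessary and sufficient condition for the Bernstein--von Mises theorem for the weight of an atom shared by $H$ and a non-degenerate $P_0$.
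\end{abstract}

\maketitle

\section{Introduction}

The Pitman--Yor process $PY(\sigma,\theta,H)$ is the \emph{species sampling random probability}
\[
P=\sum_{j\ge1}p_j\delta_{Z_j}
\]
whose weights have the two-parameter Poisson--Dirichlet law and whose locations are drawn independently from a \emph{base measure} $H$ on a Polish space $\XX$. Throughout, $0<\sigma<1$ and $\theta>-\sigma$. Suppose that a sample of size $n$ from $P$ shows $K_n$ distinct values $x_j$, with multiplicities $n_j$. If $H$ is diffuse, the next observation has law
\begin{equation}\label{rule}
\sum_{j=1}^{K_n}\frac{n_j-\sigma}{n+\theta}\,\delta_{x_j}+\frac{\theta+\sigma K_n}{n+\theta}\,Q
\end{equation}
with $Q=H$. This explicit structure underlies the large sample theory of the model. See \cite{James08}, \cite{JLL10} and \cite{DLP13} for consistency, and \cite{FV22a,FV22b} for the Bernstein--von Mises theorem and the estimation of $\sigma$.

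In many applications, however, $H$ has atoms. Spike and slab base measures give prior mass to a sharp hypothesis \citep{Canale17}. In language models $H$ is a distribution on words \citep{Teh06,GGJ11}, and in hierarchical models it is a random discrete measure \citep{CLOP19,BCR20}. For a general $H$, the observed clusters are unions of blocks of a latent partition. \cite{BL19} use this representation to find the law and the growth of the observed partition under the prior; see also \cite{FFP25}.

Inference runs in the opposite direction: the observed clusters are given, and the posterior is a mixture over the latent ones. Exact expressions for this mixture are known \citep{Teh06,BH12,Canale17,LPR20}. To our knowledge, its behaviour for a general $H$ and data from a fixed distribution has not been determined. A common surrogate allows only one latent cluster for each observed value. This gives back \eqref{rule} with $Q=H$, and is the reason why interpolated Kneser--Ney smoothing is read as approximate Pitman--Yor inference \citep{Teh06,GGJ11}.

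In this paper we describe the exact posterior. The main tool, Theorem \ref{main}, holds for every $H$ and every sample. It compares the number $M_n$ of latent clusters with the root of a scalar equation, and the predictive distribution with a likelihood estimator penalized by the R\'enyi divergence
\[
D(H\|P')=\frac1{\rho-1}\log\int\Big(\frac{dH}{dP'}\Big)^{\rho-1}dH,\qquad \rho=\frac1{1-\sigma},
\]
where $D(H\|P')=+\infty$ unless $H\ll P'$. For data that are i.i.d.\ from a law $P_0$, it has the following consequences.

If $P_0$ is discrete with infinitely many atoms, then, with no assumption on $H$ or on the tail of $P_0$,
\[
\frac{M_n}{n^\sigma K_n^{1-\sigma}}\to\sigma^{-\sigma}e^{-\sigma D(H\|P_0)}
\]
in posterior probability (Theorem \ref{discrete}). If the divergence is finite, \eqref{rule} holds up to $o(K_n/n)$ in total variation, but with
\[
Q(\{x\})\propto H(\{x\})^{1/(1-\sigma)}P_0(\{x\})^{-\sigma/(1-\sigma)}.
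\]
If instead $H$ charges the complement of the atoms of $P_0$, the same holds with $Q$ equal to $H$ conditioned on that complement. In these two cases, apart from degenerate choices of $H$, the error of the surrogate $Q=H$ has the same order as the whole smoothing term. In the remaining case, $H\ll P_0$ with infinite divergence, we find $M_n$ only up to constant factors and we do not identify $Q$. Proposition \ref{power} gives the resulting phase transition for power laws.

For an arbitrary $P_0$, Theorem \ref{limit} gives the limit of the posterior. If $P_0$ has a diffuse part, the weight of every atom common to $H$ and $P_0$ is overestimated in the limit. In particular, the spike and slab model is inconsistent even at $P_0=H$. Theorem \ref{bvm} shows that, for non-degenerate $P_0$, the weight of a common atom satisfies the Bernstein--von Mises theorem if and only if $M_n=o(n^{(1+\sigma)/2})$. Lastly, Theorem \ref{marginal} evaluates the marginal likelihood when $H$ and $P_0$ are discrete, have the same infinite set of atoms, and have finite divergence.

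We condition on a gamma variable that makes the observed values independent, a standard device \citep{PY97,JLP09}. The new ingredient is Lemma \ref{cell}, which estimates the contribution of one value uniformly in its multiplicity and in its mass under $H$. The divergence $D$ has appeared before for the prior. In variational form, it is the large deviation rate of $P$ as $\theta\to\infty$ \citep{Feng07}, and for $\sigma=1/2$ it is visible in the densities of \cite{Carlton02}. Here $\theta$ is fixed, and the large parameter $\sigma K_n$ comes from the data.

\section{Pitman--Yor sequences with general base measure}

We first fix the notation. The known results that we use are stated in the Appendix. We write $\mu f=\int f\,d\mu$, $\|\cdot\|$ for the total variation norm, $(x)_r$ for the rising factorial, and $\Gamma_\alpha$ for a gamma variable with shape $\alpha$ and scale one. In this section and the next, $c$ and $C$ are positive constants that depend only on $(\sigma,\theta)$.

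Let $(\xi_n)_{n\ge1}$ be conditionally i.i.d.\ given $P\sim PY(\sigma,\theta,H)$. By Proposition 1 in \cite{BL19}, the sequence is obtained by attaching independent labels with law $H$ to the blocks of a latent exchangeable partition $\Pi$. A partition of $\{1,\dots,n\}$ with block sizes $r_1,\dots,r_k$ is taken by $\Pi_n$ with probability
\[
V_{n,k}\prod_{i=1}^k(1-\sigma)_{r_i-1},\qquad V_{n,k}=\frac{\prod_{i=1}^{k-1}(\theta+i\sigma)}{(\theta+1)_{n-1}}.
\]
The blocks of $\Pi_n$ are the \emph{latent clusters}, and $M_n$ is their number.

Let $x_1,\dots,x_K$, with $K=K_n$, be the distinct values in $\xi_1,\dots,\xi_n$, and let $n_1,\dots,n_K$ be their multiplicities. Set
\[
a(x)=H(\{x\}),\quad a_j=a(x_j),\quad H_0=H(\,\cdot\setminus\{x_1,\dots,x_K\}),\quad R=H_0(\XX),
\]
and $\kappa=\theta+\sigma K$, so that $cK\le\kappa\le CK$.

Let $m_j$ be the number of latent clusters with label $x_j$, so that $M_n=\sum_jm_j$, and put $\bmm=(m_1,\dots,m_K)$. The generalized Stirling number $S_\sigma(r,m)$ is the sum of $\prod_B(1-\sigma)_{|B|-1}$ over the partitions of $\{1,\dots,r\}$ into $m$ blocks $B$. The joint law of the observed partition, its distinct values and $\bmm$ is then
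\begin{equation}\label{joint}
V_{n,M_n}\prod_{j=1}^KS_\sigma(n_j,m_j)\,a(x_j)^{m_j-1}H(dx_j),
\end{equation}
with $0^0=1$. Hence the posterior probability of $\bmm$ is proportional to
\begin{equation}\label{tables}
\Gamma(\theta/\sigma+M_n)\prod_{j=1}^K(\sigma a_j)^{m_j-1}S_\sigma(n_j,m_j).
\end{equation}
By (A1), given the sample and $\bmm$,
\begin{equation}\label{pitman}
P=\sum_{j=1}^KB_j\delta_{x_j}+B_0P',
\end{equation}
where $(B_1,\dots,B_K,B_0)$ is Dirichlet$(n_1-\sigma m_1,\dots,n_K-\sigma m_K,\theta+\sigma M_n)$ and is independent of $P'\sim PY(\sigma,\theta+\sigma M_n,H)$.

Formulas \eqref{tables} and \eqref{pitman} make sense for every sample. They define the version of the posterior used in this paper, which for diffuse $H$ is the usual one. We denote it by $\PP_n$ and its expectation by $\E_n$. The predictive distribution is $\E_nP$.

\begin{rem}[Chinese restaurant]
The latent clusters are the tables, and the $x_j$ are the dishes. The data tell us that $n_j$ customers eat dish $x_j$, but not how many tables serve it. The Kneser--Ney surrogate sets every $m_j$ equal to one.
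\end{rem}

For an integer $r\ge1$ and $t\ge0$, define
\[
\Phi_r(t)=e^{-t/\sigma}\sum_{m=1}^r\frac{S_\sigma(r,m)}{S_\sigma(r,1)}\,t^{m-1},\qquad
\eps_r(t)=-\sigma\,\frac{t\,\Phi_r'(t)}{\Phi_r(t)}.
\]

\begin{proposition}\label{rep}
Under $\PP_n$, on an enlarged space, there are a positive random variable $Y$ and a random measure $\mu$ with the following properties.
\begin{itemize}
\item[(i)] $P=\mu/T$, where $T=\mu(\XX)$ has the law of $\Gamma_{n+\theta}$ and is independent of $P$. Given $\bmm$, $Y$ has the law of $\sigma\Gamma_{\theta/\sigma+M_n}$.
\item[(ii)] The density of $Y$ is proportional to $t^{\kappa/\sigma-1}e^{-tR/\sigma}\prod_j\Phi_{n_j}(a_jt)$.
\item[(iii)] If $\varphi$ is measurable, $|\varphi|\le1/2$ and $\varphi_j=\varphi(x_j)$, then
\[
\begin{split}
-\log\E_n[e^{-\mu\varphi}\mid Y=t]={}&\sum_j(n_j-\sigma)\log(1+\varphi_j)+\frac t\sigma\int\big((1+\varphi)^\sigma-1\big)dH_0\\
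&+\sum_j\int_0^{\log(1+\varphi_j)}\eps_{n_j}(a_jte^{\sigma\zeta})\,d\zeta.
\end{split}
\]
\item[(iv)] $(n+\theta)\E_nP=\sum_j\big(n_j-\sigma+\E_n\eps_{n_j}(a_jY)\big)\delta_{x_j}+(\E_nY)H_0$.
\end{itemize}
\end{proposition}

\begin{proof}
Given $\bmm$, draw $Y$ as in (i), and let $\mu'$ be the random measure of (A2) at time $Y/\sigma$. Obtain $\mu$ from $\mu'$ by adding at each $x_j$ an independent gamma mass with shape $n_j-\sigma m_j$. By (A2) and beta--gamma algebra, given $\bmm$, the ratio $\mu/T$ has the law \eqref{pitman} and is independent of $T$. The conditional law of $T$ is that of $\Gamma_{n+\theta}$, which does not depend on $\bmm$. This proves (i).

By \eqref{tables}, the joint density of $(\bmm,Y)$ is proportional to
\[
t^{\kappa/\sigma-1}e^{-t/\sigma}\prod_j(a_jt)^{m_j-1}S_\sigma(n_j,m_j).
\]
Summing over $\bmm$ gives (ii). The display also shows that the $m_j$ are independent given $Y$, and that
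\begin{equation}\label{meanm}
\eps_{n_j}(a_jt)=a_jt-\sigma\,\E_n[m_j-1\mid Y=t].
\end{equation}
Given $\bmm$ and $Y=t$, the expectation of $e^{-\mu\varphi}$ is
\[
\exp\Big\{-\frac t\sigma\int\big((1+\varphi)^\sigma-1\big)dH\Big\}\prod_j(1+\varphi_j)^{-(n_j-\sigma m_j)}.
\]
After averaging over $m_j$, the point $x_j$ contributes the factor
\[
(1+\varphi_j)^{-(n_j-\sigma)}\,\Phi_{n_j}\big(a_jt(1+\varphi_j)^\sigma\big)/\Phi_{n_j}(a_jt),
\]
and (iii) follows from the definition of $\eps_r$. Finally, \eqref{pitman} gives
\[
(n+\theta)\E_n[P\mid\bmm]=\sum_j(n_j-\sigma m_j)\delta_{x_j}+\E_n[Y\mid\bmm]\,H,
\]
and (iv) follows from \eqref{meanm}.
\end{proof}

\section{Prediction for Pitman--Yor sequences with general base measure}

Formula \eqref{rule} removes an amount $\sigma$ from each count and then shares out a total mass $\kappa$. By Proposition \ref{rep}(iv), the exact share of $x_j$ is $\E_n\eps_{n_j}(a_jY)$. We now replace $\eps_r$ by an elementary function and $Y$ by a constant.

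\subsection{Explicit form of the approximate rule}

For $\nu,t\ge0$, let $s(\nu,t)$ be the unique solution $s\ge0$ of
\begin{equation}\label{share}
s^{1-\sigma}(\nu+s)^\sigma=t.
\end{equation}
The function $s$ is continuous and homogeneous of degree one, and $s(0,t)=t$. For $t>0$,
\begin{equation}\label{s1}
s=t^\rho(\nu+s)^{1-\rho}\le\min\{t,\;t^\rho\nu^{1-\rho}\}.
\end{equation}
Moreover $d\log t/d\log s=1-\sigma+\sigma s/(\nu+s)$ lies in $[1-\sigma,1]$. Therefore, for $u>0$,
\begin{equation}\label{s2}
s(\nu,ut)\ \text{ lies between }\ u\,s(\nu,t)\ \text{ and }\ u^\rho s(\nu,t).
\end{equation}
The function
\[
\Psi_n(t)=tR+\sum_{j=1}^Ks(n_j-\sigma,a_jt)
\]
is continuous and strictly increasing from $0$ to $+\infty$. Define $y_n$ by
\begin{equation}\label{root}
\Psi_n(y_n)=\theta+\sigma K_n.
\end{equation}
With $s_j=s(n_j-\sigma,a_jy_n)$, introduce the probability measures
\[
Q_n=\frac1\kappa\Big(y_nH_0+\sum_js_j\delta_{x_j}\Big),\qquad
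\hat P_n=\sum_j\frac{n_j-\sigma}{n+\theta}\,\delta_{x_j}+\frac\kappa{n+\theta}\,Q_n.
\]
If $H$ is diffuse, then $y_n=\kappa$ and $Q_n=H$. If $\bar P_n$ is the empirical measure, one always has $\|\hat P_n-\bar P_n\|\le CK/n$.

\begin{proposition}\label{variational}
For every $H$ and every sample,
\begin{equation}\label{ceiling}
\kappa\le y_n\le\kappa^{1-\sigma}(n+\theta)^\sigma.
\end{equation}
Among all probability measures $P'$, the measure $\hat P_n$ is the unique maximizer of
\[
\mathcal L(P')=\sum_j(n_j-\sigma)\log P'(\{x_j\})-\kappa\,D(H\|P').
\]
\end{proposition}

\begin{proof}
The lower bound in \eqref{ceiling} follows from $\Psi_n(t)\le t$. The upper bound is H\"older's inequality applied to
\[
y_n=(y_nR)^{1-\sigma}(y_nR)^\sigma+\sum_js_j^{1-\sigma}(n_j-\sigma+s_j)^\sigma.
\]
By \eqref{s1}, $Q_n$ is proportional to $(dH/d\hat P_n)^{\rho-1}H$. If $\mathcal L(P')>-\infty$, then $\hat P_n$ has a density $r$ with respect to $P'$, and Jensen's inequality gives
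\[
D(H\|P')-D(H\|\hat P_n)=\frac1{\rho-1}\log\int r^{\rho-1}dQ_n\ge\int\log r\,dQ_n.
\]
Hence $\mathcal L(\hat P_n)-\mathcal L(P')\ge(n+\theta)\int\log r\,d\hat P_n$, which is positive unless $P'=\hat P_n$.
\end{proof}

\subsection{Finite sample bounds}

Set $q=(1-\sigma)^2$ and
\[
\eta_n=\frac1K\sum_{j=1}^K\min\{1,s_j\}^q,\qquad\omega_n=\eta_n+K^{-1/2}\le2.
\]
Roughly, $\eta_n$ is the fraction of observed values whose share is not negligible.

\begin{lemma}\label{cell}
For all $r\ge1$ and $t\ge0$,
\[
|\eps_r(t)-s(r-\sigma,t)|\le C\min\{1,s(r-\sigma,t)\}^q.
\]
\end{lemma}

\begin{proof}
Let $t>0$, and write $\nu=r-\sigma$, $\eps=\eps_r(t)$ and $s=s(\nu,t)$. By Proposition \ref{wright} in the Appendix, $\Phi_r(t)=\E\,G(t\Gamma_\nu^{-\sigma})$, where
\[
\chi(x):=-\sigma xG'(x)/G(x)\quad\text{satisfies}\quad|\chi(x)-x^\rho|\le C_0
\]
for a constant $C_0$. Let $W$ have density proportional to $w^{\nu-1}e^{-w}G(tw^{-\sigma})$. Differentiation under the integral sign gives $\eps=\E\chi(tW^{-\sigma})$. Integrating the derivative of $w^{\nu+k}e^{-w}G(tw^{-\sigma})$ over $(0,\infty)$ gives, for real $k\ge0$,
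\begin{equation}\label{parts}
\E W^{k+1}=\E\big[W^k\big(\nu+k+\chi(tW^{-\sigma})\big)\big].
\end{equation}
In particular $\E W=\nu+\eps$. Since $(tw^{-\sigma})^\rho=t^\rho w^{1-\rho}$ is convex in $w$,
\[
\eps\ge t^\rho(\E W)^{1-\rho}-C_0.
\]
With $k=\rho$, \eqref{parts} yields $\E W^{\rho+1}\le(\nu+\rho+C_0)\E W^\rho+t^\rho\E W$. Divide by $\E W^\rho$, and use $\E W^{\rho+1}\ge\E W\,\E W^\rho$ and $\E W^\rho\ge(\E W)^\rho$. This gives
\[
\eps\le t^\rho(\E W)^{1-\rho}+\rho+C_0.
\]
Thus the function $z\mapsto z-t^\rho(\nu+z)^{1-\rho}$ has modulus at most $\rho+C_0$ at $z=\eps$. On $(-\nu,\infty)$ its derivative is at least one, and it vanishes at $z=s$. Hence $|\eps-s|\le\rho+C_0$.

It remains to treat small $s$. If $s\le1$, then $t\le s^{1-\sigma}(\nu+1)^\sigma$. Since $\nu\ge1-\sigma$, the variable $X=t\Gamma_\nu^{-\sigma}$ satisfies
\[
\E X^{1-\sigma}=t^{1-\sigma}\,\frac{\Gamma(\nu-\sigma(1-\sigma))}{\Gamma(\nu)}\le Cs^q.
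\]
Both $|G(x)-1|$ and $|xG'(x)|$ are at most $Cx^{1-\sigma}$. So, for $s\le c$, we have $\Phi_r(t)\ge1/2$ and $|\eps|=\sigma|\E XG'(X)|/\Phi_r(t)\le Cs^q$. Since $s\le s^q$, the proof is complete.
\end{proof}

Combining Lemma \ref{cell} with \eqref{s2}, and noting that $\rho q=1-\sigma$, we get for all $u>0$
\begin{equation}\label{cellu}
|\eps_{n_j}(a_jy_nu)-s_j|\le s_j|u^\rho-1|+C\max\{1,u\}^{1-\sigma}\min\{1,s_j\}^q.
\end{equation}

\begin{lemma}\label{conc}
Let $U=Y/y_n$. Every positive moment of $U$ under $\PP_n$ is bounded by a constant depending only on its order and on $(\sigma,\theta)$. Moreover,
\[
\E_n|U^\rho-1|+\E_n|\log U|\le C\omega_n.
\]
\end{lemma}

\begin{proof}
By Proposition \ref{rep}(ii), the density $\pi$ of $\log U$ satisfies
\begin{equation}\label{slope}
\sigma(\log\pi)'(\log u)=\kappa-\Psi_n(y_nu)-\Delta(u),
\end{equation}
where $\Delta(u)=\sum_j[\eps_{n_j}(a_jy_nu)-s(n_j-\sigma,a_jy_nu)]$. By \eqref{s2}, $\Psi_n(y_nu)\ge\kappa u$ for $u\ge1$, and $\Psi_n(y_nu)\le\kappa u$ for $u\le1$. Lemma \ref{cell} gives
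\begin{equation}\label{Delta}
|\Delta(u)|\le C\kappa\min\big\{1,\ \eta_n\max\{1,u\}^{1-\sigma}\big\}.
\end{equation}
For $u\le1$, it also gives $|\Delta(u)|\le CK(\Psi_n(y_nu)/K)^q\le C\kappa u^q$, by concavity.

The law of $U$ is a finite mixture of gamma laws. We may therefore integrate \eqref{slope} by parts against any polynomial $\phi$:
\[
\sigma\,\E_n[U\phi'(U)]=\E_n\big[\phi(U)\big(\Psi_n(y_nU)-\kappa+\Delta(U)\big)\big].
\]
Take $\phi(u)=u^k$ with $k=0,1,\dots$, and use $\Psi_n(y_nu)\ge\kappa(u-1)$. This gives $\E_nU^{k+1}\le C(k+1)\E_nU^k$, which bounds the moments.

Next take $\phi(u)=u-1$, and let $N^2=\E_n(U-1)^2$. We have $(u-1)(\Psi_n(y_nu)-\kappa)\ge\kappa(u-1)^2$. By \eqref{Delta} and the Cauchy--Schwarz inequality,
\[
\kappa N^2\le C+C\kappa\eta_nN,
\]
so that $N\le C\omega_n$. The bound on $\E_n|U^\rho-1|$ follows from $|u^\rho-1|\le\rho(1+u)^{\rho-1}|u-1|$.

Finally, there is $u_0\in(0,1/2)$, depending only on $(\sigma,\theta)$, such that the right side of \eqref{slope} is at least $\kappa/2$ for $u\le u_0$. Hence $\PP_n\{U\le u_0e^{-z}\}\le e^{-cz}\,\PP_n\{U\le u_0\}$ for $z\ge0$, and
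\[
\E_n[|\log U|;\,U\le u_0]\le C\,\PP_n\{U\le u_0\}\le CN.
\]
On $\{U>u_0\}$ we have $|\log U|\le C|U-1|$.
\end{proof}

We can now state the main finite sample result.

\begin{thm}\label{main}
There is $C=C(\sigma,\theta)$ such that, for every base measure $H$, every $n$ and every sample,
\[
\E_n\Big|\log\frac{\sigma M_n}{y_n}\Big|\le C\omega_n
\qquad\text{and}\qquad
\|\E_nP-\hat P_n\|\le C\omega_n\frac{K_n}n.
\]
\end{thm}

\begin{proof}
Let $\alpha=\theta/\sigma+M_n\ge cK$. By Proposition \ref{rep}(i),
\[
\log\frac{\sigma M_n}{y_n}=\log\frac{M_n}\alpha-\log\frac Y{\sigma\alpha}+\log U,
\]
where, given $\bmm$, $Y/(\sigma\alpha)$ has the law of $\Gamma_\alpha/\alpha$. The first term has modulus at most $C/K$. The second has mean absolute value at most $CK^{-1/2}$. Lemma \ref{conc} bounds the third.

By Proposition \ref{rep}(iv), \eqref{cellu} and $|u-1|\le|u^\rho-1|$,
\[
(n+\theta)\|\E_nP-\hat P_n\|\le\Big(y_nR+\sum_js_j\Big)\E_n|U^\rho-1|+CK\eta_n\le CK\omega_n.\qedhere
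\]
\end{proof}

Since $\omega_n\le2$, the root of \eqref{root} always gives the order of $M_n$ in posterior probability. It gives the exact constant when $\omega_n\to0$.

\begin{rem}
The term $\eta_n$ cannot be removed from the first bound. If all observations are distinct and $H$ is uniform on them, then $M_n=n$, while $y_n\sim\sigma^{1-\sigma}n$.
\end{rem}

The next result describes the fluctuations of $P$ around $\hat P_n$.

\begin{proposition}\label{fluct}
Consider any sequence of base measures and samples with $n\to\infty$. Let $f$ be bounded and measurable, let $v_n$ be its variance under $\bar P_n$, and let $b_n=\sqrt n+K_n$.
\begin{itemize}
\item[(i)] The posterior laws of $(n/b_n)(Pf-\hat P_nf)$ are tight.
\item[(ii)] If $K_n\eta_n=o(b_n)$, their L\'evy distance from $\mathcal N(0,nv_n/b_n^2)$ tends to zero.
\end{itemize}
In particular, if $K_n=o(\sqrt n)$, the L\'evy distance between the posterior law of $\sqrt n(Pf-\bar P_nf)$ and $\mathcal N(0,v_n)$ tends to zero, uniformly in $H$.
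\end{proposition}

\begin{proof}
Put $\bar f=f-\bar P_nf$ and $A=(\mu\bar f-(n+\theta)\hat P_n\bar f)/b_n$. Fix a real $\lambda$, and apply Proposition \ref{rep}(iii) with $\varphi=\lambda\bar f/b_n$ and $t=y_nu$, where $u$ ranges in a bounded set. The first term equals
\[
\sum_j(n_j-\sigma)\varphi_j-\frac{\lambda^2nv_n}{2b_n^2}+O\Big(\frac K{b_n^2}+\frac n{b_n^3}\Big).
\]
By \eqref{cellu} and \eqref{root}, the other two terms add up to
\[
y_nH_0\varphi+\sum_js_j\varphi_j+O\Big(\frac K{b_n}\big(|u-1|+\eta_n\big)+\frac K{b_n^2}\Big).
\]
The linear parts add up to $(n+\theta)\hat P_n\varphi$. Therefore
\[
\log\E_n[e^{-\lambda A}\mid U=u]=\frac{\lambda^2nv_n}{2b_n^2}+O\Big(\frac K{b_n}\big(|u-1|+\eta_n\big)\Big)+o(1).
\]
Since $U$ is tight, the choices $\lambda=\pm1$ show that $A$ is tight. Under the assumption of (ii), Lemma \ref{conc} gives
\[
(K/b_n)\,\E_n|U-1|\le C(K\eta_n+\sqrt K)/b_n\to0.
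\]
The remainder then vanishes in probability. So $A$ has the corresponding normal limit along every subsequence on which $nv_n/b_n^2$ converges. To conclude, write
\[
\frac n{b_n}(Pf-\hat P_nf)=\frac nT\,A+\frac n{b_n}\,\hat P_n\bar f\,\Big(\frac{n+\theta}T-1\Big),
\]
and use $T/n\to1$ and $\hat P_n\bar f=O(K/n)$. The last assertion follows because $\eta_n\le1$ and the sequence of base measures is arbitrary.
\end{proof}

\subsection{Pitman--Yor sequences with spike and slab base measure}

Let
\begin{equation}\label{spike}
H=a\,\delta_{x_0}+(1-a)H^c,
\end{equation}
with $0<a<1$ and $H^c$ diffuse. The exact predictive probabilities are ratios of sums of generalized Stirling numbers \citep{Canale17}. They reduce to one equation.

\begin{corollary}
Let $H$ be as in \eqref{spike}, and suppose that $x_0$ is observed $n_0\ge1$ times. Let $s_0\in(0,\kappa)$ solve
\[
(1-a)\,s_0^{1-\sigma}(n_0-\sigma+s_0)^\sigma=a(\kappa-s_0).
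\]
Then $y_n=(\kappa-s_0)/(1-a)$ and
\[
\Big|\E_nP(\{x_0\})-\frac{n_0-\sigma+s_0}{n+\theta}\Big|\le C\,\frac{\sqrt{K_n}}n.
\]
\end{corollary}

\begin{proof}
Here $R=1-a$ and only one $a_j$ is positive, so \eqref{share} and \eqref{root} give the stated equation. Apply Theorem \ref{main} with $\eta_n\le1/K$.
\end{proof}

\section{Asymptotic behaviour of the posterior distribution}

From now on $H$ is fixed and the observations are i.i.d.\ with law
\[
P_0=\sum_{x\in A_0}p(x)\delta_x+\tau P_0^c,
\]
where $A_0$ is the set of atoms of $P_0$, $\tau\in[0,1]$, and $P_0^c$ is a diffuse probability. Constants may now depend on $H$ and $P_0$. The symbols $o_P$ and $O_P$ refer to the law of the data. We say that $X_n\to x$ \emph{in posterior probability} if $\PP_n\{|X_n-x|>\epsilon\}=o_P(1)$ for every $\epsilon>0$.

Let $N_n(x)$ be the multiplicity of $x$ in the sample, and set
\[
\nu_n(x)=(N_n(x)-\sigma)_+,\qquad h=H(\XX\setminus A_0).
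\]
Almost surely, no atom of $H$ outside $A_0$ is ever observed. Since $s(0,t)=t$, it follows that
\begin{equation}\label{PsiQ}
\begin{split}
\Psi_n(t)&=th+\sum_{x\in A_0}s(\nu_n(x),ta(x)),\\
\kappa Q_n&=y_nH(\,\cdot\setminus A_0)+\sum_{x\in A_0}s(\nu_n(x),y_na(x))\,\delta_x.
\end{split}
\end{equation}

\begin{lemma}\label{small}
Suppose that $K_n\to\infty$ and that $Q_n$ converges in total variation to a fixed probability, almost surely or in probability. Then $K_n^{-1}\sum_js_j^q\to0$ and $\omega_n\to0$ in the same sense.
\end{lemma}

\begin{proof}
For a finite $F\subset A_0$, concavity gives
\[
\sum_js_j^q\le|F|\,\kappa^q+K^{1-q}\big(\kappa\,Q_n(A_0\setminus F)\big)^q.
\]
Divide by $K$, let $n\to\infty$, and then let $F$ increase to $A_0$.
\end{proof}

\subsection{Number of latent clusters and limiting prediction rule}

For $A\subset A_0$, set
\[
I(A)=\sum_{x\in A}a(x)^\rho p(x)^{1-\rho}.
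\]
Write $D=D(H\|P_0)$. If $P_0$ is discrete, then $D=+\infty$ when $h>0$, and $e^{\sigma D}=I(A_0)^{1-\sigma}$ when $h=0$.

\begin{thm}\label{discrete}
Let $P_0$ be discrete with infinitely many atoms, and let $H$ be arbitrary.
\begin{itemize}
\item[(i)] In posterior probability, with $e^{-\infty}=0$,
\[
\frac{M_n}{n^\sigma K_n^{1-\sigma}}\to\sigma^{-\sigma}e^{-\sigma D}.
\]
\item[(ii)] If $h>0$, then $M_n/K_n\to1/h$ in posterior probability.
\item[(iii)] If $D<+\infty$ or $h>0$, the total variation distance between $\E_nP$ and \eqref{rule} is $o_P(K_n/n)$, where
\[
Q=\sum_{x\in A_0}\frac{a(x)^\rho p(x)^{1-\rho}}{I(A_0)}\,\delta_x\quad\text{if }D<+\infty,\qquad
Q=\frac{H(\,\cdot\setminus A_0)}h\quad\text{if }h>0.
\]
\end{itemize}
\end{thm}

\begin{proof}
Almost surely $K_n\to\infty$ and $K_n/n\to0$. Hence $\kappa\sim\sigma K_n$ and, by \eqref{ceiling}, $y_n=o(n)$.

Suppose first that $h>0$. By \eqref{s1}, the ratio $s(\nu_n(x),y_na(x))/y_n$ is at most $a(x)$, and it tends to zero for every $x\in A_0$. Dominated convergence in \eqref{PsiQ} gives $\kappa/y_n\to h$ and $\|Q_n-Q\|\to0$ almost surely. Lemma \ref{small} and Theorem \ref{main} give (ii) and (iii). Statement (i) follows from (ii).

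Now let $h=0$. For a fixed $x\in A_0$ and any positive $t_n=o(n)$, \eqref{s1} gives
\begin{equation}\label{fixed}
\frac{s(\nu_n(x),t_na(x))}{t_n^\rho\,n^{1-\rho}}\to a(x)^\rho p(x)^{1-\rho}\quad\text{a.s.}
\end{equation}
To control the other atoms, let $\mathcal B_n=\{x\in A_0:N_n(x)<np(x)/2\}$. By Chernoff's bound, the mean of $nP_0(\mathcal B_n)$ is at most
\[
\sum_xnp(x)e^{-np(x)/8}\le8\sum_x\min\{1,np(x)\}.
\]
By (A3), it follows that $nP_0(\mathcal B_n)=O_P(K_n)$.

Outside $\mathcal B_n$ we have $\nu_n(x)\ge(1-\sigma)np(x)/2$, and we use the second bound in \eqref{s1}. On $\mathcal B_n$ we use the first bound, together with H\"older's inequality $H(A)\le I(A)^{1-\sigma}P_0(A)^\sigma$. For every $A\subset A_0$ and $t>0$, this yields
\begin{equation}\label{tail}
\sum_{x\in A}s(\nu_n(x),ta(x))\le Ct^\rho n^{1-\rho}I(A)+t\,I(A)^{1-\sigma}P_0(\mathcal B_n)^\sigma.
\end{equation}

Take $t_n=\lambda\kappa^{1-\sigma}n^\sigma$ with $\lambda>0$ fixed, so that $t_n^\rho n^{1-\rho}=\lambda^\rho\kappa$. The right side of \eqref{tail} is then $\kappa\,(I(A)+I(A)^{1-\sigma})\,O_P(1)$, where the last factor does not depend on $A$. Use \eqref{fixed} on a large finite set and \eqref{tail} on its complement. We obtain
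\[
\Psi_n(t_n)/\kappa\to\lambda^\rho I(A_0)\quad\text{in probability}.
\]
When $I(A_0)=+\infty$, this follows from \eqref{fixed} alone. Since $\Psi_n$ is increasing and $\lambda$ is arbitrary,
\begin{equation}\label{ylimit}
\frac{y_n}{\kappa^{1-\sigma}n^\sigma}\to I(A_0)^{-(1-\sigma)}=e^{-\sigma D}\quad\text{in probability}.
\end{equation}
If $D=+\infty$, (i) follows from Theorem \ref{main} with $\omega_n\le2$. If $D<+\infty$, \eqref{fixed} with $t_n=y_n$ and \eqref{ylimit} give $Q_n(\{x\})\to Q(\{x\})$ for every $x\in A_0$. By Scheff\'e's lemma, $\|Q_n-Q\|=o_P(1)$. Lemma \ref{small} and Theorem \ref{main} now give (i) and (iii).
\end{proof}

\begin{rem}[Kneser--Ney smoothing]
In (iii), $Q=H$ holds only if $H(A_0)=0$ or $H=P_0(\,\cdot\mid A)$ for some set $A$. In every other case covered by (iii), the one-table surrogate is at distance of exact order $K_n/n$ from the predictive distribution. When $h>0$, the discounted mass goes asymptotically to unseen values only, as in a back-off rule. When $D<+\infty$, it returns asymptotically to the frequent values, and the probability of a new value is $o_P(K_n/n)$.
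\end{rem}

If $H$ is purely atomic with masses proportional to $i^{-\alpha}$, Theorem 8 in \cite{BL19} shows that $M_n$ has order $K_n^\alpha$ under the prior. A posteriori, this relation persists only below a critical value of $\alpha$. We write $\asymp$ when a ratio is bounded away from zero and infinity, in (posterior) probability if it is random.

\begin{proposition}\label{power}
Let $H$ and $P_0$ be concentrated on $\{\bar x_1,\bar x_2,\dots\}$, with $a(\bar x_i)\asymp i^{-\alpha}$ and $p(\bar x_i)\asymp i^{-\beta}$, where $\alpha,\beta>1$. Put $\alpha_c=\sigma\beta+1-\sigma$. Then $K_n\asymp n^{1/\beta}$ and
\[
M_n\asymp y_n\asymp
\begin{cases}
K_n^{\alpha}&\text{if }\alpha<\alpha_c,\\
K_n^{\alpha_c}(\log n)^{-(1-\sigma)}&\text{if }\alpha=\alpha_c,\\
K_n^{\alpha_c}&\text{if }\alpha>\alpha_c.
\end{cases}
\]
\end{proposition}

\begin{proof}
The order of $K_n$ follows from (A3), and $M_n\asymp y_n$ from Theorem \ref{main}. The terms of $I(A_0)$ have order $i^{-\gamma}$, with $\gamma=\alpha\rho-\beta(\rho-1)$. If $\alpha>\alpha_c$, then $\gamma>1$ and \eqref{ylimit} applies.

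Let $\alpha\le\alpha_c$, so that $\gamma\le1$ and $\alpha<\beta$. Put
\[
J=\lceil n^{1/\beta}\rceil,\qquad F=\{\bar x_1,\dots,\bar x_J\},\qquad t_n=n^\sigma(J/I(F))^{1-\sigma}.
\]
Then $I(F)\asymp J^{1-\gamma}$ if $\gamma<1$, and $I(F)\asymp\log J$ if $\gamma=1$. So $t_n$ has the order claimed for $y_n$.

For $\lambda\le1$, apply \eqref{tail} on $F$, and use $t_nH(A_0\setminus F)\le CJ$ outside $F$. This gives $\Psi_n(\lambda t_n)\le\lambda\,O_P(J)$, uniformly in $\lambda$. Since $\kappa\asymp J$, we get $t_n=O_P(y_n)$.

For the converse, write \eqref{share} at each $x\in F$, multiply it by $(a(x)/p(x))^{\rho-1}$, and sum. H\"older's inequality yields
\[
y_nI(F)\le\kappa^{1-\sigma}\Big(\sum_{x\in F}\frac{a(x)^\rho}{p(x)^\rho}N_n(x)+\kappa\max_{x\in F}\frac{a(x)^\rho}{p(x)^\rho}\Big)^\sigma.
\]
The sum in the bracket has mean $nI(F)$. The other term is $O_P(nJ^{1-\gamma})=O_P(nI(F))$. Hence $y_n=O_P(t_n)$.
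\end{proof}

\subsection{Consistency and credible intervals}

If $\tau>0$, let $y_\infty>0$ be the unique solution of
\begin{equation}\label{yinf}
y_\infty h+\sum_{x\in A_0}s(p(x),y_\infty a(x))=\sigma\tau,
\end{equation}
and define
\[
P_\infty=\sum_{x\in A_0}\big[p(x)+s(p(x),y_\infty a(x))\big]\delta_x+(1-\sigma)\tau P_0^c+y_\infty H(\,\cdot\setminus A_0).
\]
If $\tau=0$, set $P_\infty=P_0$. For diffuse $H$, the next theorem reduces to the result of \cite{James08}.

\begin{thm}\label{limit}
For every $H$ and $P_0$, almost surely, the posterior law of $P$ converges weakly to the point mass at $P_\infty$. One has $P_\infty=P_0$ if and only if $\tau=0$ or $H=P_0^c$. In particular, if $H$ has an atom, the posterior is consistent if and only if $P_0$ is discrete.
\end{thm}

\begin{proof}
It suffices to show, for each bounded continuous $f$ in a countable convergence determining class, that almost surely the posterior law of $Pf$ concentrates at $P_\infty f$. If $\tau=0$, then $b_n=o(n)$, and this follows from Proposition \ref{fluct}(i).

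Let $\tau>0$. The observations outside $A_0$ are all distinct, and those in $A_0$ take $o(n)$ values. Hence, almost surely,
\[
\frac{K_n}n\to\tau,\qquad\frac1n\sum_j(n_j-\sigma)f(x_j)\to P_0f-\sigma\tau P_0^cf.
\]
By homogeneity and continuity, $s(\nu_n(x),nta(x))/n\to s(p(x),ta(x))$, and these terms are bounded by $ta(x)$. Dominated convergence in \eqref{PsiQ} shows first that $y_n/n\to y_\infty$, and then that
\[
\frac\kappa n\,Q_n\to y_\infty H(\,\cdot\setminus A_0)+\sum_{x\in A_0}s(p(x),y_\infty a(x))\,\delta_x
\]
in total variation. Thus $\hat P_nf\to P_\infty f$, and $\eta_n\to0$ by Lemma \ref{small}. Since $b_n/n\to\tau$, Proposition \ref{fluct}(ii) shows that $Pf-\hat P_nf\to0$ under $\PP_n$.

If $\tau>0$ and $P_\infty=P_0$, comparing the masses on $A_0$ gives $H(A_0)=0$. Then $y_\infty=\sigma\tau$, and so $H=P_0^c$. The converse is immediate.
\end{proof}

For example, take \eqref{spike} with $a=\sigma=1/2$, and let $P_0=H$. Then \eqref{yinf} gives $y_\infty=3/8$ and $s(1/2,3/16)=1/16$. The posterior weight of the spike tends to $9/16$, although its prior mean and its true weight are both $1/2$.

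\begin{rem}[Hierarchical processes]
If $H$ is random, the posterior of $P$ has a version that is a mixture over $H$ of the laws $\PP_n$. This remains true when further samples are observed, provided they are independent of $P$ and its sample given $H$. Proposition \ref{fluct} is uniform in $H$. Hence this version is consistent at every discrete $P_0$, and it satisfies the Bernstein--von Mises theorem for $Pf$, with $f$ bounded, when $K_n=o_P(\sqrt n)$. No assumption on the upper levels of the hierarchy is needed.
\end{rem}

\begin{rem}[Other Gibbs-type priors]
Suppose that the law of the weights has density $\psi(S)$ with respect to the Poisson--Dirichlet law, where $S$ is the $\sigma$-diversity, and $\psi$ is bounded with a positive limit at infinity. The normalized generalized gamma process is an example \citep[Chapter 4]{Pit06}. The posterior is $\PP_n$ tilted by $\psi(S)$, and in Proposition \ref{rep} one has $S=Y/(\sigma T^\sigma)$. If $y_n/n^\sigma\to\infty$, then $S\to\infty$ by Lemma \ref{conc}, and the two posteriors merge in total variation. So Theorem \ref{discrete}(i) with $D<+\infty$, and Theorem \ref{limit} with $\tau>0$, hold for these priors too.
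\end{rem}

If an observed value $x$ is not an atom of $H$, the posterior law of $P(\{x\})$ is a beta law centred within $O(1/n)$ of the empirical frequency. At an atom of $H$ there is a threshold.

\begin{thm}\label{bvm}
Let $x$ be an atom of both $H$ and $P_0$, with $p=p(x)<1$. The posterior law of $\sqrt n\,(P(\{x\})-N_n(x)/n)$ converges weakly to $\mathcal N(0,p(1-p))$, in probability, if and only if
\[
y_n=o_P(n^{(1+\sigma)/2}).
\]
This condition is equivalent to $M_n/n^{(1+\sigma)/2}\to0$ in posterior probability. If instead $y_n/n^{(1+\sigma)/2}\to\infty$ in probability, then $\PP_n\{P(\{x\})\le p\}=o_P(1)$, and equal-tailed credible intervals of any fixed level have coverage tending to zero.
\end{thm}

\begin{proof}
The equivalence of the two conditions follows from Theorem \ref{main}. Write $N=N_n(x)$, $d_n(u)=s(\nu_n(x),a(x)y_nu)$ and $d_n=d_n(1)$. By the subsequence criterion for convergence in probability, we may argue along a deterministic sequence of samples with $N/n\to p$. By \eqref{s1},
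\[
\frac{d_n}{\sqrt n}\asymp\Big(\frac{y_n}{n^{(1+\sigma)/2}}\Big)^\rho.
\]
Let $W=\mu(\{x\})$ and $b=\sqrt n+d_n$. Proposition \ref{rep}(iii), Lemma \ref{cell} and \eqref{s2} give, for every real $\lambda$,
\begin{equation}\label{Wlap}
\log\E_n\big[e^{-\lambda(W-N-d_n(u))/b}\mid U=u\big]=\frac{\lambda^2N}{2b^2}+o(1),
\end{equation}
uniformly for bounded $u$. Put $A_n=\sqrt n(P(\{x\})-N/n)$. Since $W=TP(\{x\})$,
\begin{equation}\label{Wdec}
\frac{W-N}{\sqrt n}=\frac Tn\,A_n+\frac Nn\,\frac{T-n}{\sqrt n}.
\end{equation}
Here $(T-n)/\sqrt n$ is independent of $A_n$ and asymptotically standard normal.

Pass to a subsequence along which $d_n/\sqrt n\to d\in[0,+\infty]$ and $U$ converges in law to some $U_\infty$. By Lemma \ref{conc}, $0<U_\infty<+\infty$.

If $d<+\infty$, then $d_n(u)/\sqrt n\to du^\rho$ by \eqref{s1}. By \eqref{Wlap}, the left side of \eqref{Wdec} converges to the sum of $dU_\infty^\rho$ and an independent $\mathcal N(0,p)$ variable. Thus $A_n$ is tight. Dividing characteristic functions, we see that $A_n$ converges to the sum of $dU_\infty^\rho$ and an independent $\mathcal N(0,p-p^2)$ variable. This limit is $\mathcal N(0,p(1-p))$ if and only if $d=0$.

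If $d=+\infty$, \eqref{Wlap} and \eqref{s2} show that $(W-N)/d_n$ is positive and bounded away from zero in $\PP_n$-probability. By \eqref{Wdec}, $A_n\to+\infty$.

These cases prove the criterion. The last assertion follows from the case $d=+\infty$, since $\sqrt n(N/n-p)=O_P(1)$.
\end{proof}

For a discrete $P_0$ with infinitely many atoms, Theorem \ref{discrete} makes the criterion explicit. If $D<+\infty$, it reads $K_n=o_P(\sqrt n)$. If $h>0$, as in the spike and slab model, it reads $K_n=o_P(n^{(1+\sigma)/2})$.

\subsection{Marginal likelihood}

\cite{GGJ11} argue that estimating a discrete base measure interpolates between fitting it to the distinct values (types) and fitting it to all observations (tokens). The last theorem gives the asymptotic form of this compromise. Let $L_n(\sigma,\theta,H)$ be the probability of the observed sequence under the model.

\begin{thm}\label{marginal}
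Let $H$ and $P_0$ be discrete with the same infinite set of atoms, and let $D(H\|P_0)<+\infty$. Then
\[
\begin{split}
\log L_n(\sigma,\theta,H)={}&\sum_j\log a_j-\sigma K_nD(H\|P_0)+\sigma K_n\log\frac{en}{\sigma K_n}\\
&+\sum_j\log\big(\sigma(1-\sigma)_{n_j-1}\big)+\log\frac{\Gamma(K_n)}{\Gamma(n)}+o_P(K_n).
\end{split}
\]
If moreover $\sigma<\sigma'<1$, $\theta'>-\sigma'$, and the R\'enyi divergence of order $1/(1-\sigma')$ is finite, then
\[
\frac1{K_n}\log\frac{L_n(\sigma',\theta',H)}{L_n(\sigma,\theta,H)}\to+\infty\quad\text{in probability}.
\]
\end{thm}

\begin{proof}
Summing \eqref{joint} over $\bmm$ gives $L_n=\Lambda_nV_{n,K}\prod_ja_j(1-\sigma)_{n_j-1}$, where
\[
\Lambda_n=\frac1{\Gamma(\kappa/\sigma)}\int_0^\infty(t/\sigma)^{\kappa/\sigma}e^{-tR/\sigma}\prod_j\Phi_{n_j}(a_jt)\,\frac{dt}t.
\]
The proof of Theorem \ref{discrete} shows that $\|Q_n-Q\|=o_P(1)$ and $\omega_n=o_P(1)$. By Lemma \ref{conc}, for each $\epsilon\in(0,1)$ the range $|\log(t/y_n)|\le\epsilon$ carries a fraction $1-o_P(1)$ of the integral. By \eqref{slope} and \eqref{Delta}, the logarithm of the integrand varies there by at most $C\epsilon K$. Up to a factor $e^{o_P(K)}$, the integral therefore equals the value of the integrand at $t=y_n$.

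Next, $-\sigma\log\Phi_r(t)=\int_0^t\eps_r(z)\,dz/z$. Use Lemma \ref{cell} and the change of variable \eqref{share}, for which $dz/z=(1-\sigma+\sigma s/(\nu+s))\,ds/s$. We obtain
\[
\big|\sigma\log\Phi_{n_j}(a_jy_n)+(1-\sigma)s_j\big|\le\frac{s_j^2}{n_j-\sigma+s_j}+Cs_j^q.
\]
The terms $s_j^q$ sum to $o_P(K)$, by Lemma \ref{small}. The first terms also sum to $o_P(K)$, because $Q_n\to Q$ in total variation and $s_j/(n_j-\sigma+s_j)\to0$ at each fixed atom. Since each fixed atom is eventually observed, we also have $y_nR=o_P(K)$. By Stirling's formula and \eqref{ylimit},
\[
\log\Lambda_n=\frac\kappa\sigma\log\frac{y_n}\kappa+\kappa+o_P(K)=\kappa\Big(\log\frac n\kappa+1-D\Big)+o_P(K).
\]
The expansion follows, since
\[
\log V_{n,K}=K\log\sigma+\log\frac{\Gamma(K)}{\Gamma(n)}-\theta\log n+O(\log K).
\]

Uniformly in $r$, $\log(1-\sigma)_{r-1}=\log\Gamma(r)-\sigma\log r+O(1)$. Hence
\[
\frac1K\log\frac{L_n(\sigma',\theta',H)}{L_n(\sigma,\theta,H)}=-\frac{\sigma'-\sigma}K\sum_j\log\frac{Kn_j}n+O_P(1).
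\]
Fix a finite $F\subset A_0$. Each term of the sum with $x_j\in F$ is at most $\log K$. Jensen's inequality for the other terms gives
\[
\limsup_n\frac1K\sum_j\log\frac{Kn_j}n\le\log P_0(A_0\setminus F)\quad\text{a.s.}
\]
Letting $F$ increase to $A_0$ completes the proof.
\end{proof}

In this regime, then, $H$ is scored by its log-likelihood on the types, minus $\sigma K_n$ times its R\'enyi divergence from the law of the tokens. Between two discounts for which the divergence is finite, the data favour the larger one, whatever the tail of $P_0$. This differs from the diffuse case, where the marginal likelihood estimates the index of a regularly varying $P_0$ \citep{FV22b}.

\appendix
\section{}

\subsection{The Pitman--Yor process and occupancy counts}

\begin{itemize}
\item[(A1)] \citep[Corollary 20]{Pit96}. Given latent clusters of sizes $r_1,\dots,r_k$ with labels $z_1,\dots,z_k$, the measure $P$ has the law of $\sum_iB_i\delta_{z_i}+B_0P'$. Here $(B_1,\dots,B_k,B_0)$ is Dirichlet$(r_1-\sigma,\dots,r_k-\sigma,\theta+k\sigma)$ and is independent of $P'\sim PY(\sigma,\theta+k\sigma,H)$. The result is stated for diffuse base measures. For a general $H$, apply it to the product of $H$ and the uniform law on $[0,1]$, and project on $\XX$.

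\item[(A2)] \citep[Proposition 21]{PY97}. Take the jumps up to time $z$ of a subordinator with L\'evy measure $\sigma w^{-1-\sigma}e^{-w}dw/\Gamma(1-\sigma)$, and place them at independent points with law $H$. The resulting random measure $\mu'$ satisfies
\[
\E e^{-\mu'\varphi}=\exp\Big\{-z\int\big((1+\varphi)^\sigma-1\big)dH\Big\}\qquad(|\varphi|\le1/2).
\]
If $z$ is replaced by an independent $\Gamma_{\vartheta/\sigma}$ with $\vartheta>0$, then $\mu'(\XX)$ has the law of $\Gamma_\vartheta$ and is independent of $\mu'/\mu'(\XX)\sim PY(\sigma,\vartheta,H)$.

\item[(A3)] \citep[see][]{GHP07}. For an i.i.d.\ sample from a discrete law, $K_n/n\to0$ almost surely, and the mean of $K_n$ is within constant factors of $\sum_x\min\{1,np(x)\}$. If there are infinitely many atoms, then $K_n\to\infty$, and the ratio of $K_n$ to its mean tends to one, almost surely.
\end{itemize}

\subsection{Stable densities}

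For real $b$, let $g_b(x)=\sum_{k\ge0}(-x)^k/(k!\,\Gamma(b-\sigma k))$. The entire function $g=g_{1-\sigma}$ is positive on $[0,\infty)$, where it is the Mittag-Leffler density. For $\lambda>0$,
\begin{equation}\label{stable}
\int_0^\infty e^{-zw}\,\sigma\lambda w^{-1-\sigma}g(\lambda w^{-\sigma})\,dw=e^{-\lambda z^\sigma};
\end{equation}
see \cite{Pit06}, Section 0.3. By Theorem 1 of \cite{Wright40}, there is $A_b>0$ such that, as $x\to+\infty$,
\begin{equation}\label{asym}
g_b(x)=\Xi^{1/2-b}e^{-\Xi}\big(A_b+O(\Xi^{-1})\big),\qquad\Xi=(1-\sigma)(\sigma^\sigma x)^\rho.
\end{equation}

\begin{proposition}\label{wright}
Let $G(x)=\Gamma(1-\sigma)\,g(x/\sigma)$. Then $\Phi_r(t)=\E\,G(t\Gamma_{r-\sigma}^{-\sigma})$. Moreover, for $x\ge0$ and a constant $C$ depending only on $\sigma$,
\[
|G(x)-1|+|xG'(x)|\le C\min\{1,x\},\qquad\Big|\sigma\,\frac{xG'(x)}{G(x)}+x^\rho\Big|\le C.
\]
\end{proposition}

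\begin{proof}
Differentiate \eqref{stable} $r$ times at $z=1$. Fa\`a di Bruno's formula gives
\[
\int_0^\infty w^{r-\sigma-1}e^{-w}g(\lambda w^{-\sigma})\,dw=e^{-\lambda}\sum_{m=1}^r(\sigma\lambda)^{m-1}S_\sigma(r,m).
\]
Take $\lambda=t/\sigma$ and divide by $S_\sigma(r,1)=\Gamma(r-\sigma)/\Gamma(1-\sigma)$. This gives the formula for $\Phi_r$.

The function $G$ is smooth and positive on $[0,\infty)$, and $G(0)=1$. Since $g'=-g_{1-2\sigma}$, \eqref{asym} gives the first bound. It also gives $-\sigma xG'(x)/G(x)=c_1x^\rho+O(1)$ for some constant $c_1$. Integration yields $\log G(x)\sim-c_1x^\rho/(\sigma\rho)$, whereas \eqref{asym} gives $\log G(x)\sim-x^\rho/(\sigma\rho)$. Hence $c_1=1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bassetti et~al.(2020)]{BCR20}
Bassetti, F., Casarin, R., and Rossini, L. (2020). Hierarchical species sampling models. \emph{Bayesian Anal.}, 15:809--838.

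\bibitem[Bassetti and Ladelli(2019)]{BL19}
Bassetti, F. and Ladelli, L. (2019). Clustering structure for species sampling sequences with general base measure. arXiv:1908.10727.

\bibitem[Buntine and Hutter(2012)]{BH12}
Buntine, W. and Hutter, M. (2012). A Bayesian view of the Poisson--Dirichlet process. arXiv:1007.0296.

\bibitem[Camerlenghi et~al.(2019)]{CLOP19}
Camerlenghi, F., Lijoi, A., Orbanz, P., and Pr\"unster, I. (2019). Distribution theory for hierarchical processes. \emph{Ann. Statist.}, 47:67--92.

\bibitem[Canale et~al.(2017)]{Canale17}
Canale, A., Lijoi, A., Nipoti, B., and Pr\"unster, I. (2017). On the Pitman--Yor process with spike and slab base measure. \emph{Biometrika}, 104:681--697.

\bibitem[Carlton(2002)]{Carlton02}
Carlton, M.~A. (2002). A family of densities derived from the three-parameter Dirichlet process. \emph{J. Appl. Probab.}, 39:764--774.

\bibitem[De~Blasi et~al.(2013)]{DLP13}
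De~Blasi, P., Lijoi, A., and Pr\"unster, I. (2013). An asymptotic analysis of a class of discrete nonparametric priors. \emph{Statist. Sinica}, 23:1299--1321.

\bibitem[Favaro et~al.(2025)]{FFP25}
Favaro, S., Feng, S., and Paguyo, J.~E. (2025). Asymptotic behavior of clusters in hierarchical species sampling models. arXiv:2501.09741.

\bibitem[Feng(2007)]{Feng07}
Feng, S. (2007). Large deviations for Dirichlet processes and Poisson--Dirichlet distribution with two parameters. \emph{Electron. J. Probab.}, 12:787--807.

\bibitem[Franssen and van~der Vaart(2022a)]{FV22a}
Franssen, S. E. M.~P. and van~der Vaart, A.~W. (2022a). Bernstein--von Mises theorem for the Pitman--Yor process of nonnegative type. \emph{Electron. J. Stat.}, 16:5779--5811.

\bibitem[Franssen and van~der Vaart(2022b)]{FV22b}
Franssen, S. E. M.~P. and van~der Vaart, A.~W. (2022b). Empirical and full Bayes estimation of the type of a Pitman--Yor process. arXiv:2208.14255.

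\bibitem[Gnedin et~al.(2007)]{GHP07}
Gnedin, A., Hansen, B., and Pitman, J. (2007). Notes on the occupancy problem with infinitely many boxes: general asymptotics and power laws. \emph{Probab. Surv.}, 4:146--171.

\bibitem[Goldwater et~al.(2011)]{GGJ11}
Goldwater, S., Griffiths, T.~L., and Johnson, M. (2011). Producing power-law distributions and damping word frequencies with two-stage language models. \emph{J. Mach. Learn. Res.}, 12:2335--2382.

\bibitem[James(2008)]{James08}
James, L.~F. (2008). Large sample asymptotics for the two-parameter Poisson--Dirichlet process. \emph{IMS Collections}, 3:187--199.

\bibitem[James et~al.(2009)]{JLP09}
James, L.~F., Lijoi, A., and Pr\"unster, I. (2009). Posterior analysis for normalized random measures with independent increments. \emph{Scand. J. Stat.}, 36:76--97.

\bibitem[Jang et~al.(2010)]{JLL10}
Jang, G.~H., Lee, J., and Lee, S. (2010). Posterior consistency of species sampling priors. \emph{Statist. Sinica}, 20:581--593.

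\bibitem[Lijoi et~al.(2020)]{LPR20}
Lijoi, A., Pr\"unster, I., and Rigon, T. (2020). The Pitman--Yor multinomial process for mixture modelling. \emph{Biometrika}, 107:891--906.

\bibitem[Pitman(1996)]{Pit96}
Pitman, J. (1996). Some developments of the Blackwell--MacQueen urn scheme. In \emph{Statistics, Probability and Game Theory}, IMS Lecture Notes Monogr. Ser. 30, pages 245--267.

\bibitem[Pitman(2006)]{Pit06}
Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Lecture Notes in Mathematics 1875. Springer.

\bibitem[Pitman and Yor(1997)]{PY97}
Pitman, J. and Yor, M. (1997). The two-parameter Poisson--Dirichlet distribution derived from a stable subordinator. \emph{Ann. Probab.}, 25:855--900.

\bibitem[Teh(2006)]{Teh06}
Teh, Y.~W. (2006). A hierarchical Bayesian language model based on Pitman--Yor processes. In \emph{Proceedings of COLING/ACL 2006}, pages 985--992.

\bibitem[Wright(1940)]{Wright40}
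Wright, E.~M. (1940). The generalized Bessel function of order greater than one. \emph{Quart. J. Math. Oxford Ser.}, 11:36--48.

\end{thebibliography}

\end{document}
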